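# The Price of Privacy for Bayesian Posteriors in Parametric Models with Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close a differentially private distribution can be to the exact Bayesian posterior. Differentially private stochastic expectation propagation (DP-SEP) gives each datapoint a norm-bounded vector of natural parameters and adds Gaussian noise. We show that this template, with a suitably chosen exponential family, is nearly optimal among all $(\epsilon,\delta)$-private algorithms with $\epsilon\le1$. This holds in every well-specified model with bounded log-likelihood ratios and finite covering dimension, without convexity, identifiability or asymptotic normality.

Both our upper and lower bounds are governed by one regularized factorization norm of the log-likelihood. Averaged over any prior, they match up to small additive terms and losses in error and sample size that are polynomial in the dimension, $1/\epsilon$ and logarithms. At a fixed true parameter where the prior has a positive local dimension, they match in the exponent of the sample size $N$, for fixed $\epsilon$ and $\delta=N^{-2}$.

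In the latter setting, the optimal KL error is $N^{-1+o(1)}$ for smooth models such as Gaussian mixtures on a cube. For a one-hidden-layer, bias-free ReLU classifier with bounded weights, uniform inputs on the sphere in $\mathbb R^d$, $d\ge8$, and at least one redundant unit, it is $N^{-3/(d-1)+o(1)}$. Privacy thus creates a curse of dimensionality in a parametric model. The results are information-theoretic, and we do not claim that the algorithm is efficient.

## 1 Introduction

A Bayesian analysis ends with a posterior distribution, from which any number of samples, credible sets and predictions can be computed. When the data are sensitive, one would like to publish this whole distribution under differential privacy (DP).

Vinaroz and Park (2022) proposed DP-SEP for this purpose. It approximates each likelihood term by an exponential-family factor, clips the natural parameters and perturbs them. They bound the KL divergence caused by one noisy update of a Gaussian approximation, and argue that it vanishes as the number of datapoints $N$ grows. They then apply the method to a mixture of Gaussians and to Bayesian neural networks.

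The posteriors of these two models can be multimodal and singular, and they have no fixed-dimensional sufficient statistic. This raises two questions. How accurately can such a posterior be released by any private algorithm? And does one lose anything by working with noisy natural parameters?

We answer both for well-specified models with bounded log-likelihood ratios and finite covering dimension. Our contributions are as follows.

- We show that every accurate private algorithm contains an exponential family. From the algorithm we extract norm-bounded natural parameters that locally approximate the log-likelihood (Prop. 3).
- We give one algorithm that perturbs such parameters. It is nearly optimal on average under every prior, with polynomial losses in the dimension (Thm. 4.1). For fixed $\epsilon$, it also has the optimal error exponent at each true parameter where the prior has a positive local dimension (Thm. 4.2).
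- We compute this exponent. Smooth models have the rate $N^{-1+o(1)}$ (Cor. 6.1). A shallow ReLU classifier on the sphere in dimension $d\ge8$ with a redundant unit has the rate $N^{-3/(d-1)+o(1)}$ (Thm. 6.2). For three ReLU units with tied weights and $d\ge6$, no polynomial rate is possible (Thm. 6.3).

Sec. 2 gives background, Sec. 3 the algorithm and Sec. 4 the general bounds. Sec. 5 discusses related work, and Sec. 6 treats mixtures and neural networks. The accuracy proofs are in the Appendix.

## 2 Background

### 2.1 The Bayesian model

Parameters and datapoints live in standard Borel spaces. The model $\{P_\theta:\theta\in\Theta\}$ has positive, jointly measurable densities $p_\theta=e^{\ell_\theta}$, and the prior is $\pi$. The dataset $X=(x_1,\dots,x_N)$ is i.i.d. from a member of the model. The exact posterior is
$$\Pi_X(d\theta)\propto\pi(d\theta)\prod_{i}p_\theta(x_i).$$

**Assumption (A).** There are $A,D\ge1$ such that:

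1. $\|\ell_\theta-\ell_{\theta'}\|_\infty\le A$ for all $\theta,\theta'$.
2. For each $N\ge2$ there is a set $\Theta_N\subset\Theta$ of at most $N^D$ points with $\min_{j\in\Theta_N}\|\ell_\theta-\ell_j\|_\infty\le1/N$ for all $\theta$.

We assume (A) throughout. It holds whenever $\Theta$ is a bounded Euclidean set and $\ell_\theta(x)$ is Lipschitz in $\theta$, uniformly in $x$.

Fix a member $\bar P$ of the model. Unless we say otherwise, $\|\cdot\|$ and $\operatorname{Var}$ refer to $L^2(\bar P)$. Passing to another member changes second moments and variances by at most a factor $e^A$. We write
$$\rho(\theta,\theta')=\|\ell_\theta-\ell_{\theta'}\|,\qquad B(\theta_0,r)=\{\theta:\rho(\theta,\theta_0)\le r\}.$$

The error of a released distribution $Q$ is $\mathrm{KL}(\Pi_X\|Q)$ in upper bounds. Lower bounds use the smaller quantity $H^2(\Pi_X,Q)=\int(\sqrt{d\Pi_X}-\sqrt{dQ})^2$.

### 2.2 SEP and DP-SEP

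Expectation propagation (Minka, 2001) replaces each likelihood term by a factor proportional to $\exp\langle a_i,b(\theta)\rangle$. The statistic $b$ fixes the exponential family, and $a_i$ is the natural parameter of datapoint $i$. SEP (Li et al., 2015) stores only an averaged factor. DP-SEP clips each $a_i$ and adds Gaussian noise to every update.

### 2.3 Differential privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$$
for all events $E$ and all $X,X'$ that differ in one entry. Post-processing preserves the parameters, and composition adds them. For $\epsilon<1$, a statistic of $L_2$-sensitivity $\Delta$ becomes $(\epsilon,\delta)$-DP under Gaussian noise of standard deviation greater than $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ (Dwork and Roth, 2014).

We always take $0<\epsilon\le1$ and $0<\delta\le1/N$.

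## 3 Our algorithm: localized natural parameters

The algorithm chooses its exponential family by minimizing the following cost.

**Definition 3.1.** A *design* consists of an anchor $\theta'\in\Theta$ and measurable maps $a(x)$ and $b(\theta)$ into the unit ball of some $\mathbb R^m$. Its residual and its cost at sample size $n$ are
$$R_\theta=\ell_\theta-\ell_{\theta'}-\langle a,b(\theta)\rangle,\qquad \operatorname{cost}_n(\theta)=\frac{|b(\theta)|^2}{\epsilon^2}+n\operatorname{Var}R_\theta .$$
For a probability measure $\mu$ on $\Theta$, let
$$\kappa_n(\mu)=\inf_{\text{designs}}\int\operatorname{cost}_n\,d\mu .$$

The first term of the cost is the effect of the noise. The second is the sampling fluctuation that the family fails to record. Two facts follow from the definition.

- **Rescaling.** If $n\le N$, then $\operatorname{cost}_N\le(N/n)\operatorname{cost}_n$.
- **Truncation.** Suppose $n\rho(\theta,\theta')^2\le4$. An inadmissible value $|b(\theta)|>1$ can then be replaced by $0$, which multiplies the cost by at most $4$.

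### 3.1 Outline of the algorithm

Given some datapoints and a temperature $\tau$, a *pilot* is a random $J\in\Theta_N$ with
$$\Pr[J=j]\propto\exp\Big(\tau\sum_i\ell_j(x_i)\Big).\tag{1}$$
This is the exponential mechanism of McSherry and Talwar (2007). For convenience, $N$ is even.

**Algorithm 1.** Set $\tau=\epsilon/(4A)$ and $\sigma=6\sqrt{\log(2/\delta)}/\epsilon$.

*Initialization, without data.* Let $\pi_j$ be the law of $\theta$ given $J=j$, when $\theta\sim\pi$ and $J$ is the pilot of $N/2$ draws from $P_\theta$. For each $j$, fix a design $(\theta'_j,a_j,b_j)$ that attains $\kappa_N(\pi_j)$ to within $e^{-N}$.

1. Split $X$ into halves $X^1,X^2$ and draw their pilots $J_1,J_2$.
2. With independent standard Gaussian vectors $\xi_1,\xi_2$, compute
$$S_1=\sum_{x\in X^1}a_{J_2}(x)+\sigma\xi_1,\qquad S_2=\sum_{x\in X^2}a_{J_1}(x)+\sigma\xi_2 .$$
3. Output the conditional law $Q$ of $\theta$ given $Y=(J_1,J_2,S_1,S_2)$ under the Bayesian model.

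### 3.2 Privacy analysis

**Proposition 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

*Proof.* Replace $x$ by $x'$, say in $X^1$. As $j$ varies, $\ell_j(x)-\ell_j(x')$ stays in an interval of length $2A$. Hence $J_1$ is $2A\tau$-DP, and $2A\tau=\epsilon/2$. The law of $J_2$ is unchanged. Given both pilots, the law of $S_2$ is unchanged, and the sum in $S_1$ has sensitivity $2$. So $S_1$ is $(\epsilon/2,\delta)$-DP. Composition and post-processing finish the proof. ∎

### 3.3 Remarks on the algorithm

**What differs from DP-SEP?** Each datapoint still contributes a bounded vector of natural parameters. However, the family is adapted to the region that the other half of the data finds plausible, and it need not be Gaussian. Noise is added once per half.

**Why use Bayes' rule in Step 3?** It makes $Q$ the exact posterior given the release, so $Q$ accounts for the noise and needs no positivity repair. Neither this step nor the initialization is claimed to be efficient.

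## 4 Quantitative analysis: the price of privacy

Up to and including Thm. 4.1, constants $c,C>0$ depend only on $A$. The first result bounds the error of Algorithm 1 by $\kappa$.

**Proposition 2.** *Let $\theta\sim\pi$ and $X\sim P_\theta^N$. For every $\mathcal J\subset\Theta_N$, Algorithm 1 satisfies*
$$\mathbb E\big[\mathrm{KL}(\Pi_X\|Q)\,\mathbf 1\{J_1,J_2\in\mathcal J\}\big]\le C\log\frac1\delta\,\Big(\sum_{j\in\mathcal J}\Pr[J_1=j]\,\kappa_N(\pi_j)+e^{-N}\Big).$$

The converse is the main step. For a true parameter $\theta_0$, write $L_\theta=\prod_i p_\theta(x_i)/p_{\theta_0}(x_i)$.

**Proposition 3.** *Let $N\ge1$, let $\mu$ be any prior, and let $X\sim P_{\theta_0}^N$. Put $S=B(\theta_0,N^{-1/2})$. Suppose that $\mu(S)>0$ and that $Z=\int L_\theta\,d\mu$ is at most $V\mu(S)$ with probability at least $0.999$. If $\Pi_X$ is the posterior under $\mu$, then the output $Q$ of every $(\epsilon,\delta)$-DP algorithm satisfies*
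$$\kappa_N\big(\mu(\cdot\mid S)\big)\le C\big(V\,\mathbb E H^2(\Pi_X,Q)+\delta\big).$$

The proofs are in Appendices B and C. The idea of Prop. 3 is as follows. An accurate $Q$, together with $x_2,\dots,x_N$, reveals the likelihood ratios of $x_1$. These ratios are therefore close to functions of the conditional law of $(Q,x_2,\dots,x_N)$ given $x_1$. Privacy keeps the density of that law within $O(\epsilon)$ of one. Tensor powers of the density then serve as the natural parameters $a(x_1)$.

Let $\mathrm{OPT}_s$ be the infimum of $\mathbb E H^2(\Pi_X,Q)$ over all $(\epsilon,\delta)$-DP algorithms, when $\theta\sim\pi$ and $X\sim P_\theta^s$.

**Theorem 4.1 (Every prior).** *Under (A), there is $c_0=c_0(A)>0$ with the following property. Put*
$$n=\Big\lfloor\frac{c_0\epsilon N}{D\log N}\Big\rfloor,\qquad k=\Big\lfloor\frac{c_0n}{D\log N}\Big\rfloor,$$
*and suppose $k\ge1$. Let $\bar\kappa=\mathbb E\,\kappa_k(\Pi_{x_1,\dots,x_n})$, with data drawn from the Bayesian model. Then*
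$$\bar\kappa\le C\big(\mathrm{OPT}_{n+k}+\delta+N^{-3}\big),\tag{2}$$
*and Algorithm 1 on $N$ points from the Bayesian model satisfies*
$$\mathbb E\,\mathrm{KL}(\Pi_X\|Q)\le \frac{CD^2\log^4N\,\log(1/\delta)}{\epsilon}\,\big(\bar\kappa+N^{-3}\big).\tag{3}$$

So Algorithm 1 competes with every private algorithm, with polynomial losses in sample size and error.

Averaging over the prior can hide singular true parameters, such as a network with more units than it needs. We therefore also give a pointwise result. From here on, constants may depend on the model, the prior and $\theta_0$.

**Definition 4.1.** The prior has *local dimension* $\lambda$ at $\theta_0$ if $\pi(B(\theta_0,r))=r^{\lambda+o(1)}$ as $r\to0$. We write $\nu_n=\pi(\cdot\mid B(\theta_0,n^{-1/2}))$ and $\kappa_n(\theta_0)=\kappa_n(\nu_n)$.

The number $\lambda/2$ is the learning coefficient of Watanabe (2009).

**Theorem 4.2 (A fixed true parameter).** *Assume (A) and a local dimension $\lambda\in(0,\infty)$ at $\theta_0$. Let $X\sim P_{\theta_0}^N$ with $N$ large.*

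*(a) Every $(\epsilon,\delta)$-DP algorithm, even one built with knowledge of $\theta_0$, satisfies*
$$\kappa_N(\theta_0)\le C\big(V_N\,\mathbb E H^2(\Pi_X,Q)+\delta\big),\qquad V_N=\frac{\pi\big(B(\theta_0,C\sqrt{\log N/N})\big)}{\pi\big(B(\theta_0,N^{-1/2})\big)}=N^{o(1)}.$$

*(b) For fixed $\epsilon$ and $\delta=N^{-2}$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{KL}(\Pi_X\|Q)\le N^{o(1)}\kappa_n(\theta_0)+O(N^{-2}),\qquad n=\lfloor c\epsilon N/\log N\rfloor .$$

*(c) $N^{-1-o(1)}\le\kappa_N(\theta_0)\le1$.*

*In particular, fix $\epsilon$ and take $\delta=N^{-2}$. If $\kappa_N(\theta_0)=N^{-\alpha+o(1)}$, then the optimal error at $\theta_0$, in KL or in $H^2$, is $N^{-\alpha+o(1)}$, and Algorithm 1 attains it.*

Appendices D and E prove the two theorems. Algorithm 1 does not know $\theta_0$, so it attains these exponents at all such points simultaneously. By (c), the exponent is never better than $1$.

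## 5 Related Work

Besides Vinaroz and Park (2022), the closest result on whole posteriors is that of Foulds et al. (2016). For conjugate exponential families, they prove that noisy sufficient statistics give vanishing expected KL error. Kulkarni et al. (2021) use noisy approximate sufficient statistics for generalized linear models. Conditioning on a noisy release, as in Step 3, goes back to Williams and McSherry (2010); see also Bernstein and Sheldon (2018).

Other work releases posterior samples (Dimitrakakis et al., 2014; Wang et al., 2015; Zhou and Liu, 2026), variational approximations (Jälkö et al., 2017) or Bayes estimators (Chen et al., 2026). We know of no earlier matching bounds for releasing general non-convex or singular posteriors.

The quantity $\kappa$ is a relative of the factorization norms that govern private linear queries (Edmonds et al., 2020). Nikolov and Tang (2023) prove that correlated Gaussian noise is nearly optimal among *unbiased* private mean estimators. Our truncation of a density ratio parallels theirs. Our target is nonlinear, and the competing algorithm may be biased.

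Several other tools are borrowed. Projecting the error onto one datapoint is in the spirit of fingerprinting (Dwork et al., 2015). Linearizing a power series by tensor powers is Krivine's device from the proof of Grothendieck's inequality. The net estimates are standard in posterior contraction (Ghosal et al., 2000). Learning coefficients of ReLU networks have been studied before, for example by Aoyagi (2025), and our volume computation serves only as a tool.

## 6 Applications

We now turn to the two kinds of model on which DP-SEP was tested. "Optimal error" refers to Thm. 4.2, with fixed $\epsilon$ and $\delta=N^{-2}$. Proofs are in Appendix F.

### 6.1 Mixtures of Gaussians and other smooth models

**Corollary 6.1.** *Let $x=(z,y)$, with $z$ in a cube or a sphere and $y$ in a finite set. Suppose that $\bar P$ has a density bounded above and below, and that each $z$-derivative of $\ell_\theta-\ell_{\theta_0}$ is bounded uniformly in $\theta$. Under the assumptions of Thm. 4.2, the optimal error at $\theta_0$ is $N^{-1+o(1)}$.*

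The local dimension exists in analytic models. Let $\Theta$ be a convex polytope, let the prior density be bounded above and below, and let $\rho(\cdot,\theta_0)^2$ be real analytic near $\Theta$ and not identically zero. Then $\pi(B(\theta_0,r))\asymp r^\lambda\log^m(1/r)$ for some $\lambda>0$ and $m\ge0$ (Watanabe, 2009, Ch. 7).

With such priors, the corollary covers Gaussian mixtures with fixed covariances and means in a box, conditioned on a cube. It also covers logistic classifiers built from tanh or softplus networks of any depth, with weights in a box and uniform inputs. Components and units may be redundant.

### 6.2 Bayesian neural networks

Let $z$ be uniform on $\mathbb S^{d-1}$, and let $y\in\{\pm1\}$ follow the logistic model
$$p_\theta(y\mid z)=\frac{e^{yf_\theta(z)}}{2\cosh f_\theta(z)}.\tag{4}$$
We take $\bar P$ to be the member with $f=0$.

**Theorem 6.2.** *Let $d\ge8$ and $f_\theta(z)=\sum_{k=1}^Kw_k(u_k\cdot z)_+$. Let the prior have a density bounded above and below on $([-1,1]\times\mathbb S^{d-1})^K$. Suppose that $\theta_0$ has exactly $K_0<K$ nonzero weights $w_k$, with pairwise non-parallel directions. Then, for large $N$ and $N\epsilon^2\ge1$,*
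$$\kappa_N(\theta_0)\asymp(N\epsilon^2)^{-3/(d-1)}.$$
*The optimal error at $\theta_0$ is $N^{-3/(d-1)+o(1)}$.*

Error $\eta$ therefore takes $\eta^{-(d-1)/3+o(1)}$ datapoints. Privately *estimating* $f_{\theta_0}$ is much easier: by Lemma A.1, the pilot alone has squared error $O(\log N/(\epsilon N))$.

The cause is the redundant unit. Its weight is of order $N^{-1/2}$ and its direction is free, so the posterior records the correlation of the residuals with $(u\cdot z)_+$ for every $u$. Privacy hides the spherical harmonics of this function above degree $m\approx(N\epsilon^2)^{1/(d-1)}$. These carry a fraction $m^{-3}$ of the energy of a ReLU.

Tying weights can make matters worse.

**Theorem 6.3.** *Let $d\ge6$, let $\theta=(s,u)$ be uniform on $[0,1]\times\mathbb S^{d-1}$, and let*
$$f_\theta(z)=(u\cdot z+s)_+-2(u\cdot z)_++(u\cdot z-s)_+ .$$
*If the true value is $s=0$ and $N$ is large, every $(\epsilon,\delta)$-DP algorithm with $\epsilon\le1$ and $\delta\le1/N$ has*
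$$\mathbb E H^2(\Pi_X,Q)\ge c(\log N)^{-1/3}.$$

Both lower bounds also hold for the posterior over the function $f_\theta$. A released law on functions can be lifted to the weights using the prior law of $\theta$ given $f_\theta$, and this does not increase the error.

## 7 Conclusions and future work

Under Assumption (A), one factorization norm controls the error of private posterior release from both sides, and Gaussian noise on bounded natural parameters is nearly optimal. The rate $1/N$ survives singularities in smooth models, but it can fail badly for ReLU networks.

Our lower bounds concern the exact posterior. They do not conflict with the good test predictions reported for DP-SEP. We leave open efficient algorithms, misspecified models, unbounded likelihood ratios such as those of Gaussian regression, and the sharp dependence on $D$ and $\epsilon$ in the upper bounds.

# Appendix

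## A Likelihood estimates

**Lemma A.1.** *For $0<\tau\le1/2$, with constants depending only on $A$,*
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le C\rho(\theta,\theta')^2,\qquad \mathbb E_\theta(p_{\theta'}/p_\theta)^\tau\le e^{-c\tau\rho(\theta,\theta')^2}.$$
*The pilot (1) of $s\le N$ draws from $P_\theta$ satisfies*
$$\Pr[\rho(J,\theta)>r]\le eN^De^{-c\tau sr^2}.\tag{5}$$

*Proof.* Let $u=\ell_{\theta'}-\ell_\theta$, so that $\mathbb E_\theta e^u=1$. On $[-A,A]$ we have
$$e^u-1-u\le Cu^2,\qquad \tau e^u+1-\tau-e^{\tau u}\ge c\tau u^2 .$$
The second inequality follows by integrating the derivative $\tau e^{\tau u}(e^{(1-\tau)u}-1)$ from $0$. Taking expectations proves the first two claims.

For (5), keep only the net point nearest to $\theta$ in the normalizer of (1). This gives $\Pr[J=j\mid\text{data}]\le e\prod_i(p_j(x_i)/p_\theta(x_i))^\tau$. Take expectations and sum over $j$ with $\rho(j,\theta)>r$. ∎

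## B Proof of Proposition 2

The law of $\theta$ given $(X,Y)$ is $\Pi_X$. So $\mathbb E[\mathrm{KL}(\Pi_X\|Q)\mid Y]$ is the mutual information of $\theta$ and $X$ under their conditional law given $Y$. It is therefore at most
$$\mathbb E\big[\mathrm{KL}(\operatorname{law}(X\mid\theta,Y)\,\|\,G_Y)\mid Y\big]$$
for any law $G_Y$ that does not depend on $\theta$.

Given $(\theta,Y)$, the two halves are independent. Let $(\theta',a,b)$ be the design indexed by $J_2$. The conditional law $P^1_{\theta,Y}$ of $X^1$ has density proportional to
$$\prod_{x\in X^1}p_\theta(x)\cdot\Pr[J_1\mid X^1]\cdot\exp\Big(-\frac{|S_1-\sum_{x\in X^1}a(x)|^2}{2\sigma^2}\Big).$$
Put $G^1_Y=P^1_{\theta',Y}$. Define $G_Y^2$ symmetrically, and take $G_Y=G^1_Y\otimes G^2_Y$.

Since $\sum_{x\in X^1}a(x)=S_1-\sigma\xi_1$, the density $dP^1_{\theta,Y}/dG^1_Y$ is proportional, as a function of $X^1$, to $e^{\Xi}$, where
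$$\Xi=\sum_{x\in X^1}\big(R_\theta(x)-\mathbb E_\theta R_\theta\big)-\sigma\langle\xi_1,b(\theta)\rangle .$$
Consequently
$$\mathrm{KL}(P^1_{\theta,Y}\|G^1_Y)=\mathbb E[\Xi\mid\theta,Y]+\log\mathbb E[e^{-\Xi}\mid\theta,Y].$$

Now average given only $(\theta,J_2)$. Under this conditioning, $X^1$ is i.i.d. from $P_\theta$ and $\xi_1$ is an independent Gaussian. The first term therefore averages to zero. By Jensen's inequality, the second averages to at most
$$\frac{\sigma^2|b(\theta)|^2}{2}+\frac N2\log\mathbb E_\theta e^{-(R_\theta-\mathbb E_\theta R_\theta)}\le C\log(1/\delta)\operatorname{cost}_N(\theta),$$
where we used $|R_\theta|\le A+1$.

The divergence for this half is nonnegative, so we may drop the restriction $J_1\in\mathcal J$ and keep only $J_2\in\mathcal J$. The law of $\theta$ given $J_2=j$ is $\pi_j$. Summing over $j\in\mathcal J$ and adding the symmetric bound for $X^2$ proves the claim. ∎

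## C Proof of Proposition 3

In this section, expectations and variances are under $P_{\theta_0}$. Randomly permuting the input preserves privacy and error, so we assume that the algorithm is symmetric. Write $\nu=\mu(\cdot\mid S)$.

**Step 1: natural parameters from privacy.** Let $O=(Q,x_2,\dots,x_N)$. Let $K_x$ be its law given $x_1=x$, and let $K$ be its unconditional law. Privacy gives $K_x(E)\le e^\epsilon K(E)+\delta$ for all events $E$, and the same with the two laws exchanged.

Let $g_x$ be a jointly measurable density of the part of $K_x$ that is absolutely continuous with respect to $K$, clipped to $[e^{-\epsilon},e^\epsilon]$. The signed measure $K_x-g_xK$ has total variation norm at most $2\delta$. So for every bounded function $U$ of $O$,
$$\mathbb E[U\mid x_1=x]=K(g_xU)+O(\delta\|U\|_\infty),\tag{6}$$
where $K(\cdot)$ denotes integration. Define
$$a(x)=\bigoplus_{k\ge1}\frac{g_x^{\otimes k}-1}{5^k\epsilon}\ \in\ \bigoplus_{k\ge1}L^2(K^{\otimes k}).$$
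Since $|g_x^{\otimes k}-1|\le e^{k\epsilon}-1\le\epsilon e^k$, we have $|a(x)|^2\le\sum_{k\ge1}(e/5)^{2k}<1$.

**Step 2: reduction to pairs.** On $S$, the posterior has $\nu$-density $f(\theta)=\mu(S)L_\theta/Z$. Let $q$ be the $\nu$-density of the absolutely continuous part of $Q$. Put $h(\theta)=\mathbb E(\sqrt{f(\theta)}-\sqrt{q(\theta)})^2$, so that $\int h\,d\nu\le\mathbb EH^2(\Pi_X,Q)$.

For $\theta\in S$, the mean and variance of $\log L_\theta$ are $O(1)$, by Lemma A.1 and the definition of $S$. Chebyshev's inequality and the hypothesis on $Z$ give $v=c/V$ with $\Pr[f(\theta)<4v]\le0.002$. Hence
$$\Pr[q(\theta)<v]\le0.002+h(\theta)/v.\tag{7}$$

Fix an anchor $\theta'\in S$ with $h(\theta')\le\int h\,d\nu$. For $\theta\in S$ put
$$\eta=32\,\big(h(\theta)+h(\theta')\big)/v+\delta .$$
It suffices to find $b(\theta)$ with $\operatorname{cost}_N(\theta)\le C\eta$. If $\eta>10^{-4}$, take $b(\theta)=0$, which has cost at most $4$. Assume from now on that $\eta\le10^{-4}$.

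Let $t=(\ell_\theta-\ell_{\theta'})/A$, which takes values in $[-1,1]$. Put $s=e^{it}$ and $\phi=\mathbb E s(x_1)$. Define two functions of $O$:
$$\omega=\mathbf 1\{q(\theta)\ge v,\ q(\theta')\ge v\},\qquad T=\exp\Big(\frac iA\log\frac{q(\theta)}{q(\theta')}-i\sum_{j\ge2}t(x_j)\Big),$$
with $T=1$ when $\omega=0$. Let $\zeta=\omega\,(T/s(x_1)-1)$.

We have $\log(f(\theta)/f(\theta'))=A\sum_jt(x_j)$. Also, wherever $q\ge v$,
$$\min\{2,|\log(q/f)|\}\le4\,|1-\sqrt{f/q}|\le4v^{-1/2}\,|\sqrt q-\sqrt f| .$$
These facts and (7) give
$$\mathbb E|\zeta|^2\le\eta,\qquad\Pr[\omega=0]\le0.004+\eta.\tag{8}$$

**Step 3: the influence of one datapoint.** Write $\mathbb E[\zeta\mid x_1=x]=z+r(x)$ with $z=\mathbb E\zeta$, so that $|z|\le\sqrt\eta$. The variable $\zeta$ is symmetric in the data. Its projections $r(x_1),\dots,r(x_N)$ are orthogonal, and Bessel's inequality gives
$$N\,\mathbb E|r(x_1)|^2\le\eta.\tag{9}$$

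Put $U=\omega(T-\phi)-\phi z$ and $W=1-\omega-z$. Multiplying the definition of $z+r(x)$ by $s(x)$ and rearranging gives the exact identity
$$(s(x)-\phi)\big(1-\mathbb E[W\mid x_1=x]\big)=\mathbb E[U\mid x_1=x]-s(x)r(x).\tag{10}$$

By (8), $\|W\|_{L^2(K)}\le\sqrt{0.0041}+0.01<0.1$. To bound $U$, apply Jensen's inequality and then privacy:
$$K\big(\omega|T-\phi|^2\big)\le\mathbb E_xK\big(\omega|T-s(x)|^2\big)\le e^\epsilon\,\mathbb E_xK_x\big(\omega|T-s(x)|^2\big)+4\delta=e^\epsilon\,\mathbb E|\zeta|^2+4\delta .$$
Thus $\|U\|_{L^2(K)}\le C\sqrt\eta$.

**Step 4: factorization.** Insert (6) into (10). Since $|K(g_xW)|\le e/10$, we may divide and expand:
$$s(x)-\phi=\sum_{k\ge1}K(g_xU)\,K(g_xW)^{k-1}+O(|r(x)|+\delta).$$
Define
$$\beta=\epsilon\bigoplus_{k\ge1}5^k\operatorname{Im}\big(U\otimes W^{\otimes(k-1)}\big).$$
Because $5\|W\|_{L^2(K)}<1/2$, we have $|\beta|\le C\epsilon\sqrt\eta$. Taking imaginary parts,
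$$\sin t(x)=\text{const}+\langle a(x),\beta\rangle+O(|r(x)|+\delta).\tag{11}$$
By (9) and $N\delta^2\le\delta\le\eta$, it follows that $N\operatorname{Var}(\sin t-\langle a,\beta\rangle)\le C\eta$.

**Step 5: removing the sine.** Let $G(t)=t-\sin t$. On $[-1,1]$ we have $0\le G'(t)\le|t|\cos t$, so
$$|G(t)-G(t')|\le(|t|+|t'|)\,|\sin t-\sin t'| .$$
Apply this at two independent datapoints $x,x'$. By (11), the last factor is at most $C(\sqrt\eta+|r(x)|+|r(x')|)$. Since $N\mathbb Et^2\le C$,
$$N\operatorname{Var}G(t)\le C\big(\eta\,N\mathbb Et^2+N\mathbb E|r|^2\big)\le C\eta .$$

So $b(\theta)=A\beta$, truncated if necessary, has cost at most $C\eta$. The map $a$ does not depend on $\theta$, and we may integrate over $\nu$. Finally, the Hilbert space is separable. Projecting $a$ and $b$ onto increasing finite-dimensional subspaces gives designs whose integrated costs converge, by bounded convergence. ∎

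## D Proof of Theorem 4.1

**Proof of (2).** Take any private algorithm on $n+k$ points. Condition on the true parameter $\theta_0$ and on the first $n$ points. Let $\mu$ be the posterior of those points, and let $S=B(\theta_0,k^{-1/2})$.

The algorithm is private in the remaining $k$ points, and its target is their posterior under the prior $\mu$. Since $\mathbb EZ=1$, Prop. 3 applies with $V=2000$ whenever $\mu(S)\ge1/2$. Taking $b=0$ outside $S$, or everywhere if $\mu(S)<1/2$, gives
$$\kappa_k(\mu)\le C\big(\mathbb E[H^2\mid\theta_0,x_1,\dots,x_n]+\delta\big)+2kA^2\mu(S^c).$$

A draw from $\mu$ has the same joint law with the first $n$ points as $\theta_0$ has. Compare both with a pilot of these points at temperature $1/2$. By (5),
$$\mathbb E\,\mu(S^c)\le2eN^De^{-cn/k}\le N^{-4}$$
if $c_0$ is small. Taking expectations proves (2).

**Proof of (3).** By Prop. 2 and rescaling, it suffices to show
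$$\mathbb E\,\kappa_k(\pi_J)\le C\log^2N\,(\bar\kappa+N^{-3}),\tag{12}$$
where $J$ is a pilot of Algorithm 1. Indeed, $N/k\le CD^2\log^2N/\epsilon$.

By (5), there is $r$ with $r^2=CD\log N/(\epsilon N)$ and $\Pr[\rho(J,\theta)>r]\le N^{-4}$. For small $c_0$ we have $kr^2\le1$. Lemma A.1 and Pinsker's inequality also give $\mathrm{TV}(P_j^n,P_\theta^n)\le1/8$ whenever $\rho(j,\theta)\le r$.

For each dataset $\tilde X$ of size $n$, choose a design that attains $\kappa_k(\Pi_{\tilde X})$ to within $N^{-3}$, and write $\operatorname{cost}^{\tilde X}$ for its cost at sample size $k$. The choice can be made measurably from a countable family, because $L^1(\pi)$ is separable and posterior densities are bounded.

Given $J=j$, we build a random design for $\pi_j$. Let $m=\lceil3\log_2N\rceil$. Draw independent datasets $\tilde X_1,\dots,\tilde X_m\sim P_j^n$, with designs $(\theta'_l,a_l,b_l)$. Independently draw an anchor $\theta'\sim\pi_j$, and put $a=m^{-1/2}(a_1,\dots,a_m)$.

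Call $l$ *good for* $\theta$ if $p_j(\tilde X_l)\le2p_\theta(\tilde X_l)$. For $\theta\in B(j,r)$, this fails with probability at most $2\,\mathrm{TV}(P_j^n,P_\theta^n)\le1/4$.

Suppose that $\theta,\theta'\in B(j,r)$ and that some $l$ is good for both. For the first such $l$, let $b(\theta)$ equal $\sqrt m\,(b_l(\theta)-b_l(\theta'))$ in block $l$ and zero elsewhere. The new residual is the difference of the residuals of design $l$ at $\theta$ and at $\theta'$. After truncation, the cost is at most
$$8m\big(\operatorname{cost}^{\tilde X_l}(\theta)+\operatorname{cost}^{\tilde X_l}(\theta')\big).$$

In all other cases take $b(\theta)=0$. Averaged over $J$, the random design and $\theta\sim\pi_J$, these cases contribute at most $4\cdot2^{-m}+2kA^2N^{-4}\le CN^{-3}$.

On the event that $l$ is good for $\theta$, we may change the law of $\tilde X_l$ from $P_J^n$ to $P_\theta^n$ at the price of a factor $2$. The marginal law of $\theta$ is $\pi$, so
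$$\mathbb E\big[\operatorname{cost}^{\tilde X_l}(\theta)\,\mathbf 1\{l\text{ good for }\theta\}\big]\le2\,\mathbb E_{\theta\sim\pi,\ \tilde X\sim P_\theta^n}\operatorname{cost}^{\tilde X}(\theta)\le2(\bar\kappa+N^{-3}).$$
The same bound holds for $\theta'$. Summing over $l$ proves (12). ∎

## E Proof of Theorem 4.2

Let $S=B(\theta_0,N^{-1/2})$, so that $\pi(S)=N^{-\lambda/2+o(1)}$. Let $Z=\int L_\theta\,d\pi$.

**(a)** Take $r=C\sqrt{\log N/N}$ with $C$ large. Apply Markov's inequality to $\sqrt{L_j}$ and use Lemma A.1. With probability $1-o(1)$, every net point with $\rho(j,\theta_0)\ge r/2$ then has $L_j\le N^{-\lambda-1}$. On this event, $L_\theta\le eN^{-\lambda-1}\le\pi(S)$ for all $\theta$ outside $B(\theta_0,r)$.

The integral of $L_\theta$ over $B(\theta_0,r)$ has mean $V_N\pi(S)$. Hence $Z\le2001V_N\pi(S)$ with probability at least $0.999$, and Prop. 3 applies.

**(b)** By (5), choose $c$ so that $r=n^{-1/2}/2$ satisfies $\Pr_\theta[\rho(J,\theta)>r]\le N^{-\lambda-5}$ for all $\theta$. Let $\mathcal J=\Theta_N\cap B(\theta_0,r)$.

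Take any design for $\nu_n$, and set $b=0$ outside $B(\theta_0,2r)$. This design is a competitor for every $\pi_j$, so
$$\sum_{j\in\mathcal J}\Pr[J=j]\,\kappa_N(\pi_j)\le\int\Pr\nolimits_\theta[J\in\mathcal J]\operatorname{cost}_N(\theta)\,\pi(d\theta).$$
Taking the infimum over designs bounds the left side by
$$\frac Nn\,\pi(B(\theta_0,2r))\,\kappa_n(\theta_0)+A^2N^{-\lambda-4}.\tag{13}$$

By Jensen's inequality, $Z\ge\pi(S)\exp(-\sum_ig(x_i))$, where $g=\int(\ell_{\theta_0}-\ell_\theta)\,d\nu_N$. Here $|g|\le A$, and both $\mathbb E_{\theta_0}g$ and $\mathbb E_{\theta_0}g^2$ are $O(1/N)$. So each fixed exponential moment of $\sum_ig(x_i)$ is bounded in $N$. For fixed $t\in(0,1)$, this gives
$$\Pr\nolimits_{\theta_0}[Z<N^{-t}\pi(S)]=O(N^{-3}).$$

The variable $Z$ is the density of the Bayesian law of $X$ with respect to $P_{\theta_0}^N$. On the event $\{Z\ge N^{-t}\pi(S),\ J_1,J_2\in\mathcal J\}$, the expected error under $\theta_0$ is therefore at most $N^t/\pi(S)$ times the bound of Prop. 2. By (13), this is at most $N^{t+o(1)}\kappa_n(\theta_0)+O(N^{-2})$.

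The complementary event has probability $O(N^{-3})$. We always have $\mathrm{KL}(\Pi_X\|Q)\le2AN$, since posteriors and their mixtures have $\pi$-densities in $[e^{-AN},e^{AN}]$. The estimate holds for each fixed $t$. To let $t$ tend to zero, absorb the $t$-dependent $O(N^{-2})$ term into the main term, using (c).

**(c)** The anchor $\theta_0$ with $b=0$ gives the upper bound. For the lower bound, every design satisfies
$$\operatorname{Var}(\ell_\theta-\ell_{\tilde\theta})\le C\big(\operatorname{cost}_N(\theta)+\operatorname{cost}_N(\tilde\theta)\big).$$
Fix $t\in(0,1/2)$. Take $\theta\in B(\theta_0,N^{-1/2-2t})$ and $\tilde\theta\in S\setminus B(\theta_0,N^{-1/2-t})$. Such pairs have $\nu_N\otimes\nu_N$-measure $N^{-2\lambda t+o(1)}$.

Under $P_{\theta_0}$, the difference $\ell_\theta-\ell_{\tilde\theta}$ has second moment at least $cN^{-1-2t}$. Its mean is a difference of two KL divergences, so it is $O(1/N)$. Its variance is therefore at least $cN^{-1-2t}$. Integrate over the pairs and let $t\to0$. ∎

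## F Proofs for Section 6

### F.1 Smooth models

A sphere is a finite union of smooth images of cubes, by radial projection, so it suffices to treat a cube of dimension $d$. Fix an integer $s$, and divide the cube into cells of side comparable to $N^{-1/s}$. Consider the functions that are polynomials of degree less than $s$ on each cell, for each $y$.

Let $e(x)$ be the vector formed by an orthonormal basis of this space in $L^2(\bar P)$. Equivalence of norms on each cell gives $|e(x)|^2\le M=C_sN^{d/s}$.

Take the anchor $\theta_0$ and $a=e/\sqrt M$. Let $b(\theta)$ be $\sqrt M$ times the coefficient vector of the projection of $\ell_\theta-\ell_{\theta_0}$. On $B(\theta_0,N^{-1/2})$ we have $|b|^2\le M/N$, and Taylor's theorem gives $\|R_\theta\|\le C_s/N$. After truncation, $\kappa_N(\theta_0)\le C_sN^{d/s-1}/\epsilon^2$. Since $s$ is arbitrary, Thm. 4.2 proves Cor. 6.1. ∎

### F.2 Tools on the sphere

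In model (4), $\ell_\theta=yf_\theta-\log\cosh f_\theta+\text{const}$. Functions that are odd in $y$ and functions that are even in $y$ are orthogonal under $\bar P$. Therefore
$$\|f_\theta-f_{\theta'}\|\le\rho(\theta,\theta')\le\sqrt2\,\|f_\theta-f_{\theta'}\|.$$

We use the following standard facts (see Bach, 2017, Appendix D).

- The orthonormal spherical harmonics $Y_{il}$ of degree $i$ number $n_i\asymp(1+i)^{d-2}$, and $\sum_lY_{il}^2=n_i$.
- A kernel $g(u\cdot z)$ expands as $\sum_{i,l}g_iY_{il}(u)Y_{il}(z)$.
- The coefficients $\gamma_i$ of $|u\cdot z|$ vanish for odd $i$, and $|\gamma_i|\asymp(1+i)^{-(d+2)/2}$ for even $i$.

**Lemma F.1.** *Suppose that $f_{\theta(u)}(z)=g(u\cdot z)+f^\circ(z)$ for all $u\in\mathbb S^{d-1}$. For every design, and every kernel $\psi(u\cdot z)$ with $\psi_0=0$,*
$$\langle\psi,g\rangle\le\Big(\epsilon\max_i|\psi_i|+\frac{\|\psi\|}{\sqrt N}\Big)\Big(\int\operatorname{cost}_N(\theta(u))\,du\Big)^{1/2}.$$
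*Here $du$ is the uniform law, and kernel norms are taken in $L^2(du\,dz)$.*

*Proof.* Write the parts of $a$ and $R_{\theta(u)}$ that are odd in $y$ as $y\,a^{\rm o}(z)$ and $y\,R^{\rm o}_u(z)$. Then $|a^{\rm o}|\le1$, $\|R^{\rm o}_u\|^2\le\operatorname{Var}R_{\theta(u)}$, and
$$g(u\cdot z)=(f_{\theta'}-f^\circ)(z)+\langle a^{\rm o}(z),b(\theta(u))\rangle+R^{\rm o}_u(z).$$
Integrate against $\psi$. The first term vanishes because $\psi_0=0$. For the second, use that $\psi$ has operator norm $\max_i|\psi_i|$. For the third, use Cauchy–Schwarz. ∎

### F.3 Proof of Theorem 6.2

Let $(w_j^*,u_j^*)$, $j\le K_0$, be the true units. Put $\lambda=K_0d+K-K_0$. Distances between directions are taken modulo sign. Let $t$ be small and $\theta\in B(\theta_0,t)$.

**Step 1: test functions.** By the estimate on $\gamma_i$, every smooth even $\varphi$ can be written as $\varphi(u)=\int|u\cdot z|\,\chi(z)\,dz$. Here $\chi$ is even, and $\|\chi\|$ is at most a constant times the Sobolev norm $\|\varphi\|_{H^{(d+2)/2}}$. Integrating $f_\theta-f_{\theta_0}$ against $\chi$ gives
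$$\Big|\sum_kw_k\varphi(u_k)-\sum_jw_j^*\varphi(u_j^*)\Big|\le Ct\,\|\varphi\|_{H^{(d+2)/2}}.\tag{14}$$

A *bump of radius* $h\le1$ is a rescaled smooth even function with values in $[0,1]$, equal to $1$ at its centre and to $0$ at distance $h$ or more. Its $H^s$ norm is $O(h^{(d-1)/2-s})$, by scaling for integer $s$ and by interpolation in general. For a bump, the right side of (14) is thus at most $Cth^{-3/2}$.

**Step 2: the local prior.** Let $h_0=C_1t^{2/3}$ with $C_1$ large. A bump of radius $h_0$ at $u_j^*$ shows that some unit lies within $h_0$ of $u_j^*$ and has $|w_k|\ge|w_j^*|/(2K)$. These units are distinct for distinct $j$.

After splitting the ball into at most $K!$ pieces and relabelling, we may work on a piece $G$ where they are the units $1,\dots,K_0$. Call the other units *spare*. For a spare unit $k$, let $h_k$ be the minimum of $1$ and the distances from $u_k$ to the true directions and to the earlier spare directions. Put $M=(\min_kh_k)^{-3/2}$.

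If $h_k\ge2h_0$, a bump $\varphi$ of radius $h_k/2$ at $u_k$ gives
$$\Big|w_k+\sum_{l>k}w_l\varphi(u_l)\Big|\le Cth_k^{-3/2}.$$
Given the spare directions and the later weights, $w_k$ is thus confined to an interval of length $Cth_k^{-3/2}$. If $h_k<2h_0$, the same holds trivially.

For $j\le K_0$, write $\tilde u^{(j)}=\operatorname{sign}(u\cdot u_j^*)\,u$, and put $v_j=w_j\tilde u_j^{(j)}$ and $v_j^*=w_j^*u_j^*$. Fix a smooth even cutoff $\varphi_j$ that equals $1$ near $u_j^*$. Let it vanish near the other true directions and near $\{u\cdot u_j^*=0\}$. Applying (14) to the coordinates of $\varphi_j(u)\tilde u^{(j)}$ gives
$$\Big|v_j-v_j^*+\sum_{k>K_0}w_k\varphi_j(u_k)\,\tilde u_k^{(j)}\Big|\le Ct.\tag{15}$$
Given the spare units, $v_j$ is confined to a ball of radius $Ct$ in $\mathbb R^d$. Since $|w_j|$ is bounded below, the corresponding set of $(w_j,u_j)$ has volume $O(t^d)$.

Combining these constraints,
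$$\int_GM^3\,d\pi\le Ct^\lambda\int\prod_{k>K_0}h_k^{-6}\,du_{K_0+1}\cdots du_K\le Ct^\lambda .$$
For the last inequality, integrate $u_K$ first, then $u_{K-1}$, and so on. Each integral is bounded because $d-1>6$.

Conversely, the ball contains a product set $G_0$ of mass at least $ct^\lambda$. In $G_0$, the first $K_0$ units are within $ct$ of the true ones, and the spare units have $|w_k|\le ct$ and arbitrary directions. Since $M\ge1$, we conclude that
$$\pi(B(\theta_0,t))\asymp t^\lambda,\qquad\int M^3\,d\nu_N\le C.\tag{16}$$

From now on, $t=N^{-1/2}$ and $m=\lceil(N\epsilon^2)^{1/(d-1)}\rceil$.

**Step 3: the lower bound.** By (16), $\nu_N$ dominates a constant multiple of the uniform law on $G_0$. Fix all coordinates in $G_0$ except $u_K$, with $|w_K|\ge ct/2$.

Apply Lemma F.1 to $g=w_K(\cdot)_+$. Take $\psi_i=\operatorname{sign}(w_K\gamma_i)$ for even $i\in[m,2m]$, and $\psi_i=0$ otherwise. Then
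$$\langle\psi,g\rangle\ge ct\,m^{(d-4)/2},\qquad\|\psi\|^2\le Cm^{d-1}\le CN\epsilon^2 .$$
The average cost over $u_K$ is therefore at least $cm^{d-4}/(N\epsilon^2)\ge cm^{-3}$. Hence $\kappa_N(\theta_0)\ge cm^{-3}$.

**Step 4: the upper bound.** On $G$ we have
$$|w_k|\le CtM\quad(k>K_0),\qquad|v_j-v_j^*|\le CtM\quad(j\le K_0).$$
Indeed, if $h=\min_kh_k\ge2h_0$, a bump of radius $h/2$ isolates each spare weight, and (15) gives the second bound. Otherwise $tM\ge c$ and both bounds are trivial.

The distance from $v_j^*$ to the line through $u_j$ is at most $|v_j-v_j^*|$. So the angle between $\tilde u_j^{(j)}$ and $u_j^*$ is also at most $CtM$.

Now use $(u\cdot z)_+=(u\cdot z+|u\cdot z|)/2$ and $w_j|u_j\cdot z|=\operatorname{sign}(\tilde u_j^{(j)}\cdot z)\,v_j\cdot z$. They give
$$f_\theta-f_{\theta_0}=v_0\cdot z+\frac12\sum_{j\le K_0}\operatorname{sign}(u_j^*\cdot z)\,(v_j-v_j^*)\cdot z+\frac12\sum_{k>K_0}w_k|u_k\cdot z|+E(z).\tag{17}$$
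The term $v_0\cdot z$ is the part that is odd in $z$, so $|v_0|\le Ct$. The remainder $E$ is supported where some $\tilde u_j^{(j)}\cdot z$ and $u_j^*\cdot z$ differ in sign. That set has measure at most $CtM$, and $|E|\le CtM$ on it. Thus $\|E\|^2\le C(tM)^3$ and $\|f_\theta-f_{\theta_0}\|_\infty\le CtM$.

By Taylor's theorem,
$$\ell_\theta-\ell_{\theta_0}=(y-\tanh f_{\theta_0})(f_\theta-f_{\theta_0})+O\big((f_\theta-f_{\theta_0})^2\big),$$
and the last term has squared norm at most $Ct^4M^2$.

Let $\Lambda=\sum_{i\le m}|\gamma_i|n_i\asymp m^{(d-4)/2}$. Take the anchor $\theta_0$ and
$$a(z,y)=c\,\big(y-\tanh f_{\theta_0}(z)\big)\Big(z,\ \big(\operatorname{sign}(u_j^*\cdot z)\,z\big)_{j\le K_0},\ \big(\sqrt{|\gamma_i|/\Lambda}\;Y_{il}(z)\big)_{i\le m,\,l}\Big).$$
The last block has norm $1$, so $|a|\le1$ for small $c$. The part of $|u\cdot z|$ of degree at most $m$ is the inner product of this block with a vector of norm $\Lambda$. The remaining part has squared norm $\sum_{i>m}\gamma_i^2n_i\le Cm^{-3}$.

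Read $b(\theta)$ off (17) and truncate. This gives
$$\operatorname{cost}_N(\theta)\le CM^2\Big(\frac{\Lambda^2}{N\epsilon^2}+m^{-3}\Big)+CtM^3\le CM^3m^{-3},$$
because $t=N^{-1/2}\le Cm^{-3}$ when $d\ge8$. The same $a$ serves on every piece of the ball. By (16), $\kappa_N(\theta_0)\le Cm^{-3}$.

Finally, (16) shows that the local dimension is $\lambda$, and Thm. 4.2 gives the optimal error. ∎

### F.4 Proof of Theorem 6.3

Here $f_\theta(z)=g(u\cdot z)$ with $g(v)=(s-|v|)_+$, and $\|g\|^2\asymp s^3$. The distance $\rho(\theta,\theta_0)$ is an increasing function of $s$ alone. So $\lambda=2/3$ and $V_N\le C(\log N)^{1/3}$. Under $\nu_N$, the direction $u$ is uniform and $s$ is uniform on $[0,s_N]$, with $s_N\asymp N^{-1/3}$.

Fix $s\in[s_N/2,s_N]$. Choose $m\asymp N^{1/(d-2)}$ such that $n_i\ge N$ for all $i\ge m$. Let $\psi$ be the part of $g$ of degree at least $m$.

Orthonormal Gegenbauer polynomials are bounded on $[-1/2,1/2]$ uniformly in the degree (Szegő, 1975, Thm. 8.21.8). Each coefficient of $g$ in that basis is therefore $O(s^2)$, and $\|g-\psi\|^2\le Cms^4$. Since $d\ge6$, we have $ms\to0$. Thus $\|\psi\|^2\ge\|g\|^2/2\ge c/N$ for large $N$.

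We also have $\langle\psi,g\rangle=\|\psi\|^2$, and $\max_i|\psi_i|\le\|\psi\|/\sqrt N$ because $\sum_in_i\psi_i^2=\|\psi\|^2$. By Lemma F.1, the average cost over $u$ is at least $N\|\psi\|^2/4\ge c$. Hence $\kappa_N(\theta_0)\ge c$, and Thm. 4.2(a) completes the proof. ∎
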